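# Learning Acceptable Lotteries with Few Queries per Agent: An Exponential Breadth-Depth Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A developer who randomizes over $m$ versions of a system wants to minimize the aggregate violation of its stakeholders' requirements, and can only ask whether a lottery is acceptable. The known sampling algorithm for this problem consults few stakeholders, but asks each of them more than $m$ questions. We determine how many stakeholders are needed when each answers at most $t$ questions. For a small fixed accuracy and sufficiently fine inverse-polynomial precision, the number is $\exp(\Theta(m/t))$ for $\sqrt m\lesssim t\le m/\log m$, and $\exp(\widetilde\Theta(\sqrt m))$ for every smaller $t$, down to $t=1$. Thus polynomially many stakeholders suffice if and only if $t=\Omega(m/\log m)$. We also determine the dependence on the accuracy. The lower bound holds for all randomized adaptive algorithms and also applies to constant-factor approximation. By contrast, if each stakeholder names one version that she strictly accepts, then one question each to polynomially many stakeholders suffices. The main tool is a new inequality for combinatorial rectangles under complex measures, which also gives a tight tradeoff between communication and weight for set disjointness.

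## 1 Introduction

Suppose that a developer has a thousand candidate configurations of an assistant and plans to route requests among them at random. Each user has a private requirement on average performance, and no mixture meets all of these requirements. Teh and Goldberg (2026a) proposed to choose the lottery that minimizes a power mean of the distances by which the requirements are violated. They showed that accept/reject answers suffice for this purpose: sample some users, learn their acceptance boundaries, and optimize for the sample. The sample size depends on neither the population nor the number of configurations. However, every sampled user must answer thousands of questions.

A developer is more likely to have a million users who will each answer twenty questions. That is a great many answers, and the objective is an average over users, so it is not clear that any individual boundary has to be learned. Indeed, for linear preferences and pairwise comparisons, one question each to polynomially many voters suffices to maximize welfare approximately (Ge et al., 2026). Can many short questionnaires replace a few long ones here too?

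Teh and Goldberg called the choice between more agents and more queries per agent the *breadth-depth tradeoff*. They bounded the loss in terms of the accuracy of a routine that learns individual boundaries, and explored smaller budgets per agent experimentally. We determine this tradeoff over all algorithms and show that it is exponential.

### 1.1 Our Results

An algorithm has *depth* $t$ if it asks each agent at most $t$ queries, and *breadth* $K$ if it queries at most $K$ agents. For $m$ alternatives and additive loss $\alpha$, the tradeoff is governed by
$$
\Phi(m,t,\alpha):=\min\left\{\frac{m\ln(1/\alpha)}{t},\ \sqrt{m\ln(1/\alpha)}\right\}.
$$

In Section 3, we show that depth $t$ requires breadth $\exp(\Omega(\Phi))$ once the utilities have precision $\varepsilon\le\alpha/\sqrt m$ (Theorem 3.5). If the population is smaller than this bound, querying everyone is not enough. The result holds even when all violation distances are identifiable from unlimited queries. An exponential bound also holds for approximating the optimum within any constant factor (Theorem 3.6).

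The proof rests on an inequality for rectangles under a distribution whose intersection probability is allowed to be a complex number (Theorem 3.1). This inequality also shows that approximating $k$-bit set disjointness by a linear combination of $t$-bit protocols requires total weight $\exp(\Omega(\min\{k/t,\sqrt k\}))$ (Corollary 3.4). The two ends of this tradeoff are the linear lower bound for randomized protocols and the approximate-norm bound behind Razborov's lower bound for quantum protocols.

Next, in Section 4, we give algorithms of breadth $\exp(\mathcal O(\Phi))$, up to a polynomial factor, when $t\gtrsim\sqrt{m\ln(1/\alpha)}$. For smaller $t$, we lose a factor of $\log\log(1/\varepsilon)$ in the exponent and use only one query per agent (Theorem 4.4). For fixed small $\alpha$ and $m^{-\mathcal O(1)}\le\varepsilon\le\alpha/\sqrt m$, we obtain the following picture.

| Queries per agent | Number of agents needed |
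|---|---|
| $1\le t\le C\sqrt m$ | between $\exp(\Omega(\sqrt m))$ and $\exp(\mathcal O(\sqrt m\log\log m))$ |
| $C\sqrt m\le t\le m/\log m$ | $\exp(\Theta(m/t))$ |
| $t\ge m/\log m$ | $m^{\mathcal O(1)}$ |

Finally, a small change to the questionnaire removes the exponential cost. If each agent names one alternative that she strictly accepts, depth one and polynomial breadth suffice (Proposition 4.6).

### 1.2 Related Work

The closest work is that of Teh and Goldberg (2026a), whose objective we study. Their lower bounds concern exact recovery, exact or deterministic optimization, and agents whose distances are not identifiable. None of them limits a randomized approximation algorithm that spreads its queries over many identifiable agents. The query model is due to Choo et al. (2026), who proved an $\Omega(m)$ bound for finding an acceptable lottery even with one agent. That bound concerns the total number of queries, which a large population might share. Teh and Goldberg (2026b) studied the number of rejecting agents in the same model.

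Limits on the number of questions per voter have been studied for voting rules (Halpern et al., 2024) and for linear preferences (Ge et al., 2026). A comparison in a random direction is informative about every voter. In our model, a demanding agent may reject every lottery that she is shown.

If queries are restricted to pure alternatives, our problem is close to lossy population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017; De et al., 2020). It is also close to degree-weight tradeoffs for the OR function (Bogdanov and Williamson, 2017; Bogdanov et al., 2019; Huang and Viola, 2019), where the exponent $m\ln(1/\alpha)/t$ already appears. From this literature we take the use of duality and complex analysis to construct indistinguishable mixtures, and the estimator in Lemma 4.3. Its lower bounds assume that few coordinates are observed. A query about a lottery involves all coordinates and may be chosen adaptively, and handling such queries is our main difficulty.

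Methodologically, we build on the communication complexity of disjointness (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Razborov (2003) approximated the acceptance probability of a protocol by a polynomial in the intersection size; see also Sherstov (2011). These polynomial methods apply equally to quantum protocols, and so do not reach the range $t\gg\sqrt m$. Our inequality combines the mixture of product distributions used by Bar-Yossef et al. (2004) with a two-point argument in the style of hypercontractivity. The treatment of threshold queries through communication goes back to Nisan (1993). To our knowledge, Theorem 3.1 and the intermediate range of Corollary 3.4 are new.

## 2 Preliminaries

There are $n$ agents and $m$ alternatives, and $\Delta$ is the simplex of lotteries, with vertices $\mathbf e_1,\dots,\mathbf e_m$. Agent $i$ has utilities $u_i\in[0,1]^m$ and a threshold $\tau_i\in(0,1]$, all multiples of $\varepsilon=1/L$ for an integer $L\ge2$. A *query* reveals whether she accepts a chosen lottery $\mathbf x$, that is, whether $\langle u_i,\mathbf x\rangle\ge\tau_i$.

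**Violations.** We describe an agent by her *margin vector* $w=L(u-\tau\mathbf 1)\in\mathbb Z^m\cap[-L,L]^m$, so that she accepts $\mathbf x$ exactly when $\langle w,\mathbf x\rangle\ge0$. Let $\Pi$ be the orthogonal projection onto the vectors with coordinate sum zero. The violation and the objective of Teh and Goldberg (2026a) are
$$
v_w(\mathbf x)=\frac{\max\{0,-\langle w,\mathbf x\rangle\}}{\|\Pi w\|},\qquad F(\mathbf x)=\frac1n\sum_{i=1}^nv_{w_i}(\mathbf x)^p,\qquad V_p=F^{1/p}.
$$
As in their sampling guarantee, every agent in a *profile* strictly accepts some pure alternative and rejects another. Thus $w$ has entries of both signs, which gives
$$
|w_j|\le\sqrt2\,\|\Pi w\|\ \text{ for all }j,\qquad v_w\le\sqrt2 .\tag{1}
$$

**Algorithms.** Algorithms may be randomized and adaptive, and may return to agents queried earlier. We may assume that the limits on depth and breadth hold for every sequence of answers, by stopping any run that would exceed them. An algorithm is *$\alpha$-accurate* if, on every profile, its output satisfies $V_p(\hat{\mathbf x})\le\min_\Delta V_p+\alpha$ with probability at least $2/3$.

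Throughout, $p\in[1,\infty)$ is fixed. Unless stated otherwise, the positive constants $c$ and $C$, and those hidden in $\mathcal O(\cdot)$ and $\operatorname{poly}(\cdot)$, depend only on $p$.

## 3 Few Queries Require Many Agents

We encode an agent by two strings $\mathbf a,\mathbf b\in\{0,1\}^k$, so that she accepts the $j$-th of $k$ alternatives exactly when $a_j=b_j=1$. We call the strings *disjoint* if there is no such $j$. We first study what few queries can reveal about disjointness.

### 3.1 An Inequality for Rectangles

For $z\in\mathbb C$, define a measure on pairs of bits by
$$
\nu_z(1,1)=z,\qquad \nu_z(1,0)=\nu_z(0,1)=\tfrac14-z,\qquad \nu_z(0,0)=\tfrac12+z,
$$
and let $\nu_z^k$ be its $k$-fold product. For $z\in[0,1/4]$, this is a probability distribution under which $\mathbf a$ and $\mathbf b$ are disjoint with probability $(1-z)^k$. A *rectangle* is a set $A\times B$ with $A,B\subseteq\{0,1\}^k$.

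**Theorem 3.1.** *Let $0<r\le2^{-9}$. For every $k$, every rectangle $R$, and every $z\in\mathbb C$ with $|z|\le r$,*
$$
|\nu_z^k(R)|\le\nu_{2r}^k(R)^{\,1-256r}.
$$

It is essential that the loss in the exponent is linear in $r$. A loss of order $\sqrt r$ would only give results for depth $\mathcal O(\sqrt m)$.

A query about a lottery compares a function of $\mathbf a$ with a function of $\mathbf b$. Accordingly, a *comparison tree* is a decision tree with outputs in $\{0,1\}$ in which each node tests whether $X(\mathbf a)\ge Y(\mathbf b)$, for arbitrary real functions $X,Y$ chosen at that node. Every deterministic $t$-bit communication protocol is a comparison tree of depth $t$.

**Lemma 3.2.** *Let $U$ be the set of inputs on which a comparison tree of depth $t$ outputs $1$. If $0<r\le2^{-12}$ and $|z|\le r$, then $|\nu_z^k(U)|\le\exp(2^{14}rt)$.*

### 3.2 Hiding Intersections

By Lemma 3.2, the acceptance probability of a shallow tree is very close to a low-degree polynomial in $z$ near zero. The function $(1-z)^k$ is not, and duality turns this difference into a pair of distributions. We call two distributions *$(t,\eta)$-indistinguishable* if the probability that any given comparison tree of depth $t$ outputs $1$ differs by at most $\eta$ between them.

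**Theorem 3.3.** *Let $k,t\ge1$ and $0<\delta\le1/9$. For each of the following statements, there are distributions $P_1,P_2$ on pairs $(\mathbf a,\mathbf b)$ that satisfy it, where $q_s$ is the probability of disjointness under $P_s$.*

*(a) $q_1-q_2\ge2\delta$, and the distributions are $(t,3e^{-c\Phi(k,t,\delta)})$-indistinguishable for an absolute constant $c>0$.*

*(b) $q_1-q_2\ge1-\delta$, and the distributions are $(t,3e^{-c_\delta\min\{k/t,\sqrt k\}})$-indistinguishable for a constant $c_\delta>0$ depending only on $\delta$.*

**Corollary 3.4.** *Let $0<\delta\le1/9$, and let $f_1,f_2,\dots$ be computed by comparison trees of depth $t$. If $\sum_j\lambda_jf_j$ is within $\delta/2$ of the indicator of disjointness on every input, then $\sum_j|\lambda_j|\ge\frac\delta3e^{c\Phi(k,t,\delta)}$.*

Indeed, comparing expectations under the distributions in (a) gives $2\delta\le\delta+3e^{-c\Phi}\sum_j|\lambda_j|$. Now fix $\delta=1/9$. A randomized protocol has total weight one, so it needs $\Omega(k)$ bits. For $t=2$, a combination of rectangles needs weight $\exp(\Omega(\sqrt k))$. The exponent is tight for all $2\le t\le k$ (see the end of Appendix B.3).

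### 3.3 From Disjointness to Lotteries

**Theorem 3.5.** *There are constants $c,\alpha_0>0$ with the following property. Let $e^{-m}\le\alpha\le\alpha_0$, $\varepsilon\le\alpha/\sqrt m$, $1\le t\le m$, and $n\ge\alpha^{-2}$. Every $\alpha$-accurate algorithm of depth $t$ has breadth at least $\exp(c\,\Phi(m,t,\alpha))$.*

In the proof, most agents want the lottery to concentrate on the first two alternatives. The others are *critics*, who strongly dislike one of these two and accept only lotteries concentrated near a hidden set of other alternatives. The optimum leans away from the alternative with more critics. A critic with disjoint strings would reject everything, so her answers would not show which alternative she dislikes. We may therefore remove such agents from two mirror-image populations without making the populations easier to distinguish. After this removal, the critics of the first alternative are the larger group in one population and the smaller group in the other.

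The difficulty persists when an almost perfect lottery is promised to exist.

**Theorem 3.6.** *There is a constant $\alpha_1>0$ such that for every $\varrho>0$, the following holds for some $c=c(p,\varrho)>0$. Let $m\ge3$, $\varepsilon\le c/\sqrt m$, and $n\ge1/c$. Suppose that, on every profile with $\min_\Delta V_p\le\varrho$, an algorithm of depth $t$ outputs a lottery with $V_p\le\alpha_1$ with probability at least $2/3$. Then its breadth is at least $\frac1{15}\exp(c\min\{m/t,\sqrt m\})$.*

## 4 Algorithms of Limited Depth

Our algorithms estimate subgradients of the objective without learning any boundary. A subgradient of $v_w^p$ at $\mathbf x$ is
$$
g(w,\mathbf x):=\begin{cases}-p\,(-\langle w,\mathbf x\rangle)^{p-1}\,w/\|\Pi w\|^p&\text{if }\langle w,\mathbf x\rangle<0,\\0&\text{otherwise.}\end{cases}
$$
By (1), its entries have absolute value at most $p2^{p/2}$.

### 4.1 What One Query Reveals

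Given a few linear functions of $w$, we can guess their values up to scaling. The indicator that the guess is correct turns out to be a difference of two answers, so one query estimates it without bias.

**Lemma 4.1.** *Let $\mathbf y_1,\dots,\mathbf y_5\in\mathbb Z_{\ge0}^m$, not all zero, satisfy $\|\mathbf y_l\|_1\le B$. Let $\Gamma:\mathbb Z^5\cap[-LB,LB]^5\to\mathbb C$ be invariant under positive scaling and vanish unless its argument has entries of both signs. There is a one-query procedure whose output has expectation $\Gamma(\langle w,\mathbf y_1\rangle,\dots,\langle w,\mathbf y_5\rangle)$ and absolute value at most $2(2LB+1)^5\max|\Gamma|$.*

The normalization $\|\Pi w\|^{-p}$ depends on all coordinates, but it is an average of functions of one Gaussian projection. This gives the next lemma, in which a strictly accepted alternative $a$ fixes the scale of $w$.

**Lemma 4.2.** *Let $\mathbf x\in\Delta$ with $D\mathbf x\in\mathbb Z^m$ for a positive integer $D$. Let $a,j\in[m]$, $\xi\in\mathbb R^m$, and $\eta\in(0,1)$. There is a one-query procedure whose output $Y$ satisfies $\mathbb E|Y|^2\le\operatorname{poly}(m,L,D,\|\xi\|,1/\eta)$. If $w_a\le0$, then $\mathbb EY=0$, and otherwise*
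$$
\left|\mathbb EY-g_j(w,\mathbf x)\,e^{\mathrm i\langle\xi,w\rangle/w_a}\right|\le\eta .
$$

### 4.2 Correcting for Missed Agents

A short search finds a strictly accepted alternative for some agents more often than for others. We correct this imbalance with signed weights. The following lemma is a version of the smoothed estimator of Orlitsky et al. (2016), which Polyanskiy et al. (2017) applied to population recovery. Its parameters agree with those of Huang and Viola (2019).

**Lemma 4.3.** *Let $\delta\in(0,1)$ and $\Lambda=\ln(2/\delta)$, and let $s\ge5\sqrt{m\Lambda}$ be an integer. There are a random set $J\subseteq[m]$ with $|J|\le s$ and a function $h$ with $h(0)=0$ and $|h|\le2e^{12m\Lambda/s}$ such that $|\mathbb E\,h(|J\cap M|)-1|\le\delta$ for every nonempty $M\subseteq[m]$.*

If the depth permits, we test every alternative in $J$. Otherwise, we guess the outcomes of these tests and check the guess in expectation through the exponential factor in Lemma 4.2.

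**Theorem 4.4.** *There is a constant $C$ such that the following holds for all $m$, $\varepsilon$, and $\alpha\in(0,1/2]$, where $\ell=\ln(1/\alpha)$. In each of the following cases, for every $n\ge K$, there is an $\alpha$-accurate algorithm of depth $t$ and breadth $K$:*

*(a) $t\ge C\sqrt{m\ell}$ and $K=(m/(\varepsilon\alpha))^C\exp(Cm\ell/t)$;*

*(b) $t=1$ and $K=(m/(\varepsilon\alpha))^C\exp\big(C\sqrt{m\ell}\,\ln\ln(10/\varepsilon)\big)$.*

Together with Theorem 3.5, this determines how long the questionnaire must be for a population of a given size.

**Corollary 4.5.** *Fix $\alpha\le\alpha_0$ and $A>1/2$, and let $m^{-A}\le\varepsilon\le\alpha/\sqrt m$ with $m$ large. The least depth of an $\alpha$-accurate algorithm is $\Theta(m/\log n)$ for $m^C\le n\le e^{c\sqrt m}$, and is $1$ for $n\ge e^{C\sqrt m\log\log m}$. The constants depend on $p$, $\alpha$, and $A$.*

The exponential factors in Theorem 4.4 arise only in the search for a strictly accepted alternative, which gives our last result.

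**Proposition 4.6.** *Suppose that each queried agent first names an arbitrary alternative that she strictly accepts. Then, for some $K=\operatorname{poly}(m,1/\varepsilon,1/\alpha)$ and every $n\ge K$, there is an $\alpha$-accurate algorithm of depth one and breadth $K$.*

## 5 Conclusion

We have shown that breadth can replace depth in minimizing aggregate violation, but only at an exponential cost. In a population of polynomial size, some agents must answer $\Omega(m/\log m)$ accept/reject questions in the worst case. The cause is the presence of agents who reject almost every proposal, and inviting each agent to name one alternative that she strictly accepts removes the cost.

Our bounds leave a factor of $\log\log(1/\varepsilon)$ in the exponent at small depth, and a polynomial factor in the breadth throughout. We have not optimized the constants. Our algorithms also rely on exact answers near the boundary, so it would be interesting to determine the tradeoff when such answers are unreliable.

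## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 3.1

Set $\lambda=8r\le1/64$, $\gamma=32\lambda\le1/2$, and $q=1/(1-\gamma)$. Write $\nu_z^k(f,g)=\sum_{\mathbf a,\mathbf b}\nu_z^k(\mathbf a,\mathbf b)f(\mathbf a)g(\mathbf b)$. We prove that, for all nonnegative $f$ and $g$,
$$
|\nu_z^k(f,g)|^q\le\nu_{2r}^k(f^q,g^q).
$$
Taking indicator functions gives the theorem.

**A Fourier formula.** Let $\beta$ be the product distribution in which each bit is $1$ with probability $1/4$. Norms and Fourier coefficients of functions of bits refer to $\beta$. For one coordinate,
$$
\nu_\zeta(f,g)=\mathbb E_\beta f\;\mathbb E_\beta g+\left(\zeta-\tfrac1{16}\right)(f(1)-f(0))(g(1)-g(0)).
$$
The nonconstant orthonormal Fourier coefficient of $f$ is $\frac{\sqrt3}4(f(1)-f(0))$. Taking tensor products gives
$$
\nu_\zeta^k(f,g)=\sum_{T\subseteq[k]}\left(\frac{16\zeta-1}3\right)^{|T|}\hat f(T)\hat g(T).\tag{2}
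$$
In particular, $|\nu_\zeta^k(f,g)|\le\|f\|_2\|g\|_2$ whenever $|\zeta|\le1/8$.

**Removing the complex parameter.** Let $\mathsf U$ be a uniform bit and $\mathsf O$ the constant bit $0$. Then
$$
\nu_z=\tfrac{1-\lambda}2\,\mathsf U\otimes\mathsf O+\tfrac{1-\lambda}2\,\mathsf O\otimes\mathsf U+\lambda\,\nu_{z/\lambda}.
$$
Give the coordinates independent labels $D_j\in\{\mathsf A,\mathsf B,*\}$ with probabilities $\frac{1-\lambda}2,\frac{1-\lambda}2,\lambda$. Define $[f]_D$ in three steps: set the $\mathsf B$-coordinates to zero, average uniformly over the $\mathsf A$-coordinates, and take the $L^2(\beta)$ norm in the remaining coordinates. Define $[g]'_D$ in the same way with $\mathsf A$ and $\mathsf B$ exchanged. Both are seminorms. Since $|z/\lambda|\le1/8$, expanding the product measure and applying (2) to the $*$-coordinates gives
$$
|\nu_z^k(f,g)|\le\mathbb E_D\,[f]_D[g]'_D .
$$
By Jensen's inequality, it remains to prove
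$$
\mathbb E_D\big([f]_D[g]'_D\big)^q\le\nu_{2r}^k(f^q,g^q).\tag{3}
$$

**One coordinate.** We may assume that $f$ and $g$ are nonzero, and scale them so that
$$
f(0)^q=1-x,\quad f(1)^q=1+x,\quad g(0)^q=1-y,\quad g(1)^q=1+y
$$
for some $x,y\in[-1,1]$. The right-hand side of (3) is then $1-\frac{x+y}2+\lambda xy$.

In the binomial series of $(1+x)^{1-\gamma}$, all coefficients of positive even order are negative. Hence $\frac12(f(0)+f(1))\le1-\gamma(1-\gamma)x^2/2\le1-\gamma x^2/4$, and the same bound holds for the $q$-th power of the left-hand side. Also,
$$
\|f\|_2^q=\|f^q\|_{2/q}\le\|f^q\|_2=\sqrt{1-x+x^2}.
$$
The analogous bounds hold for $g$, so the AM-GM inequality gives $(\|f\|_2\|g\|_2)^q\le1-\frac{x+y}2+\frac{x^2+y^2}2$.

Let $E=x^2(1-y)+y^2(1-x)\ge0$. By these bounds, the left-hand side of (3) minus the right-hand side is at most
$$
\frac\lambda2(x-y)^2-\frac{(1-\lambda)\gamma}8E .
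$$
Since $x-y=x(1-y)-y(1-x)$, the Cauchy–Schwarz inequality gives $(x-y)^2\le(2-x-y)E\le4E$. The difference is therefore at most $2\lambda E-4\lambda(1-\lambda)E\le0$.

**More coordinates.** We use induction on $k$. Write $D=(D_1,D')$, and for a bit $e$, let $\varphi(e)=[f(e,\cdot)]_{D'}$ and $\chi(e)=[g(e,\cdot)]'_{D'}$. Then $[f]_D\le[\varphi]_{D_1}$. Indeed, this is an equality if $D_1\in\{\mathsf B,*\}$, and it is the triangle inequality for $[\cdot]_{D'}$ if $D_1=\mathsf A$. Similarly, $[g]'_D\le[\chi]'_{D_1}$. For fixed $D'$, the one-coordinate case gives
$$
\mathbb E_{D_1}\big([f]_D[g]'_D\big)^q\le\sum_{a_1,b_1}\nu_{2r}(a_1,b_1)\big([f(a_1,\cdot)]_{D'}\,[g(b_1,\cdot)]'_{D'}\big)^q .
$$
The coefficients $\nu_{2r}(a_1,b_1)$ are nonnegative. Averaging over $D'$ and applying the induction hypothesis to each term proves (3). $\square$

### A.2 Proof of Lemma 3.2

Write $\pi(A\times B)=\beta(A)\beta(B)$ and $\sigma=0.54$.

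**Splitting one comparison.** We claim that, for any test $X(\mathbf a)\ge Y(\mathbf b)$, every rectangle $R=A\times B$ can be partitioned into rectangles $R'$ on which the test is constant, with $\sum\pi(R')^\sigma\le40\,\pi(R)^\sigma$.

We use induction on $|A|$, the case of an empty rectangle being trivial. Let $\theta\in X(A)$ be a median of $X$ on $A$ under $\beta$. Use subscripts for the parts of $A$ and $B$ on which $X$ and $Y$ stand in a given relation to $\theta$. The test is true on $A_\ge\times B_\le$ and false on $A_\le\times B_>$. The remaining two rectangles are $A_<\times B_\le$ and $A_>\times B_>$. Their first factors are proper subsets of $A$, and their measures sum to at most $\pi(R)/2$. By induction and concavity, the total is at most
$$
\left(2+40\cdot2\cdot4^{-\sigma}\right)\pi(R)^\sigma\le40\,\pi(R)^\sigma .
$$

Applying the claim at each level of the tree gives a partition $\mathcal R$ of all inputs into nonempty rectangles such that the output is constant on each, and $\sum_{R\in\mathcal R}\pi(R)^\sigma\le40^t\le e^{4t}$.

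**Changing the measure.** Let $T_\rho$ multiply the Fourier coefficients of degree $j$ by $\rho^j$. We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). For a product of spaces whose outcomes have probability at least $1/4$, it states that $\|T_\rho f\|_2\le\|f\|_{s/(s-1)}$ whenever $s>2$ and $0\le\rho\le(s-1)^{-1/2}(1/4)^{1/2-1/s}$. This permits $s=5/2$ and $\rho=1/\sqrt3$. Since $|32r-1|/3\le1/3$, formula (2) gives
$$
\nu_{2r}^k(A\times B)\le\|T_{1/\sqrt3}\mathbf 1_A\|_2\,\|T_{1/\sqrt3}\mathbf 1_B\|_2\le\pi(A\times B)^{3/5}.
$$
Therefore $\sum_{R\in\mathcal R}\nu_{2r}^k(R)^{9/10}\le e^{4t}$.

Let $\gamma=256r\le1/10$. The numbers $\nu_{2r}^k(R)$ form a probability distribution on $\mathcal R$. By Theorem 3.1 and Jensen's inequality for this distribution,
$$
|\nu_z^k(U)|\le\sum_{R\in\mathcal R}\nu_{2r}^k(R)^{1-\gamma}\le\Big(\sum_{R\in\mathcal R}\nu_{2r}^k(R)^{9/10}\Big)^{10\gamma}\le e^{40\gamma t}\le e^{2^{14}rt}.\qquad\square
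$$

### A.3 Proof of Theorem 3.3

**From polynomials to distributions.** Let $0<r\le2^{-12}$, let $d\ge2^{14}rt$ be real, and let $\theta>0$. Suppose that every polynomial of degree at most $d$ has uniform distance at least $\theta$ from $(1-z)^k$ on $[0,r/4]$. We construct $(t,3e^{-d/3})$-indistinguishable distributions with $q_1-q_2\ge2\theta$.

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\psi$ on $[0,r/4]$ of total variation one that annihilates these polynomials and satisfies $\int(1-z)^k\,d\psi\ge\theta$. Since it annihilates constants, its positive and negative parts $\psi_1,\psi_2$ each have mass $1/2$. Set $P_s=2\int\nu_z^k\,d\psi_s(z)$. Then $q_1-q_2\ge2\theta$.

For $U$ as in Lemma 3.2, the polynomial $z\mapsto\nu_z^k(U)$ is bounded by $e^d$ on the disc $|z|\le r$. By Cauchy's estimate, its coefficient of $z^j$ has absolute value at most $e^dr^{-j}$. Hence
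$$
|P_1(U)-P_2(U)|=2\left|\int\nu_z^k(U)\,d\psi\right|\le2e^d\sum_{j>d}4^{-j}\le3e^{-d/3}.
$$

To verify the hypothesis, we use two classical facts about a polynomial $Q$ of degree at most $d$ with $|Q|\le1$ on $[-1,1]$ (Rivlin, 1990). Chebyshev's extremal bound gives $|Q(1+y)|\le e^{d\sqrt{2y}}$ for $y\ge0$, and Markov's inequality gives $|Q'|\le d^2$ on $[-1,1]$.

**Part (a).** Let $\ell=\ln(1/\delta)$. First suppose that $\ell>2^{-15}k$ or $t>2^{-19}k$, so that $\Phi(k,t,\delta)\le2^{19}\ell$. Let $P_2$ be concentrated on one intersecting pair, and obtain $P_1$ by moving mass $2\delta$ to a disjoint pair. Their total variation distance is $2e^{-\ell}$, which suffices.

Otherwise, set
$$
r=\min\{2^{-12},\,2^{-35}k\ell/t^2\},\qquad d=\sqrt{kr\ell/128}.
$$
Then $d\ge2^{14}rt$, $d\ge2^{-21}\Phi(k,t,\delta)$, and $\ell/k\le r/8$. Suppose that $Q$ has degree at most $d$ and is within $\delta$ of $(1-z)^k$ on $[0,r/4]$. Then $|Q|\le2\delta$ on $[\ell/k,r/4]$. An affine map of this interval onto $[-1,1]$ sends $0$ to $1+y$ with $y\le16\ell/(kr)$, so
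$$
1-\delta\le Q(0)\le2\delta\exp\left(d\sqrt{32\ell/(kr)}\right)=2\sqrt\delta .
$$
This is false for $\delta\le1/9$. Thus the construction applies with $\theta=\delta$.

**Part (b).** Let $\Lambda=\ln(2/\delta)$ and $\kappa=\sqrt{\delta/(32\Lambda)}$, and set
$$
r=\min\{2^{-12},\,2^{-28}\kappa^2k/t^2\},\qquad d=\kappa\sqrt{kr},\qquad\theta=(1-\delta)/2 .
$$
Then $d\ge2^{14}rt$, and $d$ is at least a constant depending on $\delta$ times $\min\{k/t,\sqrt k\}$. If $kr<4\Lambda$, this minimum is bounded in terms of $\delta$. In that case, the indistinguishability requirement is vacuous for small $c_\delta$, and two point masses suffice.

Otherwise, suppose that $Q$ has degree at most $d$ and distance less than $\theta$ from $(1-z)^k$ on $[0,r/4]$. Then $Q(0)-Q(\Lambda/k)>1-\delta/2-2\theta=\delta/2$. On the other hand, $|Q|\le2$ on this interval, so $|Q'|\le16d^2/r$. The same difference is thus at most $16d^2\Lambda/(kr)=\delta/2$, a contradiction. $\square$

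### A.4 Proof of Theorem 3.5

Let $k=m-2$, $\delta=\alpha^{1/3}$, and $\pi=2^{-p}$. For small $\alpha_0$, we have $m\ge3$, $\delta\le1/9$, and $\varepsilon\le1/4$. Write $\Phi=\Phi(m,t,\alpha)$. Since $\Phi(k,t,\delta)\ge\Phi/9$, Theorem 3.3(a) gives distributions $P_1,P_2$ that are $(t,\eta)$-indistinguishable with $\eta=3e^{-c'\Phi}$ for an absolute constant $c'>0$.

**The agents.** All thresholds are $1-\varepsilon$. A *supporter* has utility vector $\mathbf e_1+\mathbf e_2$. For $s\in\{1,2\}$, a *critic of $s$* with strings $(\mathbf a,\mathbf b)$ has margins
$$
w_s=1-L,\qquad w_{3-s}=-1,\qquad w_{j+2}=2(a_j+b_j)-3\quad(j\in[k]).
$$
Her utilities are multiples of $\varepsilon$ in $[0,1]$. If her strings intersect, she strictly accepts some alternative. If they are disjoint, she rejects every lottery. For fixed $s$, every query to her is a comparison of a function of $\mathbf a$ with a function of $\mathbf b$.

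Define a distribution $\mu_1$ over agents as follows. With probability $1-\pi$, take a supporter. Otherwise, choose $s\in\{1,2\}$ uniformly and draw $(\mathbf a,\mathbf b)$ from $P_s$. Take the corresponding critic of $s$ if the strings intersect, and a supporter if they are disjoint. Define $\mu_2$ in the same way with $P_{3-s}$ in place of $P_s$. Both distributions produce only agents allowed by the model. We draw all $n$ agents independently from $\mu_1$, or all from $\mu_2$.

**The populations are hard to distinguish.** Consider a deterministic test $T$ that asks one agent at most $t$ queries and outputs a bit. Let $T_{\rm sup}$ be its output on a supporter, and $T_{\rm no}$ its output when every lottery is rejected. Let $T_s(\mathbf a,\mathbf b)$ be its output on a critic of $s$. This is a comparison tree of depth $t$ that equals $T_{\rm no}$ on disjoint strings. Hence
$$
\mathbb E_{\mu_1}T=(1-\pi)T_{\rm sup}+\frac\pi2\big(\mathbb E_{P_1}T_1+\mathbb E_{P_2}T_2\big)+\frac\pi2(q_1+q_2)(T_{\rm sup}-T_{\rm no}).
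$$
The formula for $\mu_2$ exchanges $P_1$ and $P_2$, which leaves the first and last terms unchanged. Thus $|\mathbb E_{\mu_1}T-\mathbb E_{\mu_2}T|\le\eta$.

Now consider an algorithm of depth $t$ and breadth $K$. We can generate its run from $K$ independent draws, assigning the $j$-th draw to the $j$-th distinct agent queried. Change the distributions of these draws from $\mu_1$ to $\mu_2$ one at a time. Once the coins and the other draws are fixed, any event concerning the output is a test of the above kind on the changed draw. Its probability therefore differs by at most $K\eta$ between the two populations.

**The objectives.** Write $x_0=1-x_1-x_2$. A supporter has violation $x_0/\sqrt{2-4/m}+\mathcal O(\varepsilon)$. For a critic of $s$, we have $\|\varepsilon w+\mathbf e_s\|_\infty\le3\varepsilon$, so her violation is $x_s/\sqrt{1-1/m}+\mathcal O(\varepsilon\sqrt m)$.

Let $\pi_0,\pi_1,\pi_2$ be the probabilities under $\mu_1$ of a supporter, a critic of $1$, and a critic of $2$. Thus $\pi_s=\pi(1-q_s)/2$ for $s\in\{1,2\}$. Set $c_0=\pi_0(2-4/m)^{-p/2}$ and $c_s=\pi_s(1-1/m)^{-p/2}$, and define
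$$
F_1(\mathbf x)=c_0x_0^p+c_1x_1^p+c_2x_2^p,\qquad F_2(\mathbf x)=c_0x_0^p+c_2x_1^p+c_1x_2^p .
$$
By Chebyshev's inequality, the frequencies of the three classes are all within $4/\sqrt n$ of their expectations with probability at least $19/20$. On this event, a profile drawn from $\mu_s$ satisfies
$$
\sup_\Delta|F-F_s|=\mathcal O\big(\varepsilon\sqrt m+1/\sqrt n\big),\tag{4}
$$
which is $\mathcal O(\alpha)$. Since $V_p\le\sqrt2$, a loss of $\alpha$ in $V_p$ implies a loss of $\mathcal O(\alpha)$ in $F$. Hence, for a suitable constant $C$, an $\alpha$-accurate algorithm outputs a lottery in
$$
G_s=\{\mathbf x\in\Delta:F_s(\mathbf x)\le\min\nolimits_\Delta F_s+C\alpha\}
$$
with probability at least $2/3-1/20$ under $\mu_s$.

**No lottery is good for both.** We have $c_2-c_1\ge\pi\delta$ and
$$
\bar c:=\frac{c_1+c_2}2\le\frac\pi2\left(\frac32\right)^{p/2}\le\frac12\,2^{-p/2}\le c_0 .
$$
It follows that $\bar F=(F_1+F_2)/2$ has a minimizer $\mathbf y$ with $y_1=y_2\ge1/3$. For $p=1$, take $y_1=y_2=1/2$. For $p>1$, the numbers $y_0,y_1,y_2$ are proportional to $c_0^{-1/(p-1)},\bar c^{\,-1/(p-1)},\bar c^{\,-1/(p-1)}$.

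For $0\le\theta\le1/6$, Taylor's theorem gives
$$
F_1\big(\mathbf y+\theta(\mathbf e_1-\mathbf e_2)\big)\le\bar F(\mathbf y)-p\,3^{1-p}\pi\delta\,\theta+\mathcal O(\theta^2).
$$
Taking $\theta$ to be a small multiple of $\delta$ shows that $\min F_1=\min F_2\le\min\bar F-\Omega(\alpha^{2/3})$. A lottery in $G_1\cap G_2$ would have $\bar F\le\min F_1+C\alpha<\min\bar F$ when $\alpha_0$ is small. Thus $G_1\cap G_2=\varnothing$.

The probability of an output in $G_1$ therefore differs between the populations by at least $1/3-1/10>1/5$. Hence $K\ge e^{c'\Phi}/15$. Finally, $t\le m$ and $\alpha\ge e^{-m}$ imply $\Phi\ge\ln(1/\alpha_0)$, so $K\ge e^{c'\Phi/2}$ for small $\alpha_0$. $\square$

### A.5 Proof of Theorem 3.6

Define $\alpha_1$ by $\alpha_1^p=6^{-p}/16$, and let $\delta=\frac12\min\{\varrho^p,\alpha_1^p\}$. Repeat the construction of Appendix A.4 with the distributions of Theorem 3.3(b). Now $q_1\ge1-\delta$ and $q_2\le\delta$, so $c_1\le\delta$ and $c_0\ge\bar c\ge\pi/8$. Consequently, $F_1(\mathbf e_1)=F_2(\mathbf e_2)\le\delta$. Since one of $x_0,x_1,x_2$ is at least $1/3$, we also have $\bar F\ge3^{-p}\pi/8=2\alpha_1^p$ everywhere. Thus the sets $G_s=\{\mathbf x:F_s(\mathbf x)<2\alpha_1^p\}$ are disjoint.

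Choose $c$ so small that the error in (4) is at most $\delta$. With probability at least $19/20$, a profile drawn from $\mu_s$ then has $\min F\le2\delta\le\varrho^p$, and each of its lotteries with $V_p\le\alpha_1$ lies in $G_s$. As before, $K\eta\ge1/5$, where now $\eta=3\exp(-c_\delta\min\{k/t,\sqrt k\})$. Since $k\ge m/3$, the theorem follows. $\square$

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

Let $\mathcal B=\mathbb Z^5\cap[-LB,LB]^5$, and write $\mathbf c(w)=(\langle w,\mathbf y_l\rangle)_{l\le5}\in\mathcal B$. For $\theta\in\mathbb R_{>0}^5$, the agent accepts the lottery proportional to $\sum_l\theta_l\mathbf y_l$ exactly when $\langle\mathbf c(w),\theta\rangle\ge0$.

Let $\mathcal C$ be the set of vectors in $\mathcal B$ that have entries of both signs and greatest common divisor one. Fix $\mathbf c\in\mathcal C$. The positive vectors orthogonal to $\mathbf c$ form a nonempty open subset of $\mathbf c^\perp$. We can therefore choose such a vector $\theta_{\mathbf c}$ that is orthogonal to no element of $\mathcal B$ other than the multiples of $\mathbf c$.

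Let $\theta'_{\mathbf c}=\theta_{\mathbf c}-\kappa\mathbf c$, where $\kappa>0$ is so small that $\theta'_{\mathbf c}$ is positive and no nonzero inner product with an element of $\mathcal B$ changes sign. For $\mathbf c'\in\mathcal B$, the difference
$$
\mathbf 1[\langle\mathbf c',\theta_{\mathbf c}\rangle\ge0]-\mathbf 1[\langle\mathbf c',\theta'_{\mathbf c}\rangle\ge0]
$$
is $1$ if $\mathbf c'$ is a positive multiple of $\mathbf c$, and $0$ otherwise. Hence
$$
\Gamma(\mathbf c(w))=\sum_{\mathbf c\in\mathcal C}\Gamma(\mathbf c)\Big(\mathbf 1[\langle\mathbf c(w),\theta_{\mathbf c}\rangle\ge0]-\mathbf 1[\langle\mathbf c(w),\theta'_{\mathbf c}\rangle\ge0]\Big).
$$
This is a sum of $2|\mathcal C|$ terms, each determined by one query. Evaluate a uniformly random term and multiply it by $2|\mathcal C|$. $\square$

### B.2 Proof of Lemma 4.2

**An integral formula.** Suppose that $w_a>0>\langle w,\mathbf x\rangle$, and let $\tilde w=w/w_a$. Then $\|\tilde w\|_\infty\le L$, and $\|\Pi\tilde w\|^2\ge1/2$ by (1). Since $g$ is invariant under positive scaling of $w$,
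$$
g_j(w,\mathbf x)=H\,\|\Pi\tilde w\|^{-p},\qquad H:=-p\,(-\langle\tilde w,\mathbf x\rangle)^{p-1}\tilde w_j,\qquad|H|\le pL^p .
$$
Let $\mathbf G$ be a standard Gaussian vector in $\mathbb R^m$, and let $1/c_p=\int_0^\infty\rho^{p-1}e^{-\rho^2/2}d\rho$. Then
$$
\|\Pi\tilde w\|^{-p}=c_p\int_0^\infty\rho^{p-1}e^{-\rho^2\|\Pi\tilde w\|^2/2}\,d\rho=c_p\int_0^\infty\rho^{p-1}\,\mathbb E\,e^{\mathrm i\rho\langle\Pi\mathbf G,\tilde w\rangle}\,d\rho .
$$
The part of the integral beyond $T$ is $\mathcal O(1/T)$. Choose $T=CL^p/\eta$, draw $\rho$ uniformly from $[0,T]$, and set $\zeta=\xi+\rho\,\Pi\mathbf G$. For large $C$, the expectation of
$$
c_pT\rho^{p-1}H\,e^{\mathrm i\langle\zeta,\tilde w\rangle}\tag{5}
$$
is within $\eta/2$ of the target. Round each coordinate of $\zeta$ to a nearest multiple of $1/N$, obtaining $\zeta'$. This changes (5) by at most $c_pT^ppL^p\cdot mL/N$, which is at most $\eta/2$ for an integer $N=\operatorname{poly}(m,L,1/\eta)$.

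**The query.** Given $\rho$ and $\mathbf G$, let $\mathbf y_1=\mathbf e_a$, $\mathbf y_2=D\mathbf x$, and $\mathbf y_3=\mathbf e_j$, and let $\mathbf y_4,\mathbf y_5$ be the positive and negative parts of $N\zeta'$. Apply Lemma 4.1 to the function
$$
\Gamma(z_1,\dots,z_5)=-p\,c_pT\rho^{p-1}\left(\frac{-z_2}{Dz_1}\right)^{p-1}\frac{z_3}{z_1}\exp\left(\mathrm i\,\frac{z_4-z_5}{Nz_1}\right)
$$
for $z_1>0>z_2$, extended by zero elsewhere. The conditional expectation of the output is the rounded version of (5) if $w_a>0>\langle w,\mathbf x\rangle$, and zero otherwise.

We may take $B=D+N\|\zeta'\|_1$, and $\max|\Gamma|\le p\,c_p(TLB)^p$. The output is thus bounded by a polynomial in $m,L,D,\|\xi\|,1/\eta$, and $\|\mathbf G\|$. Every fixed moment of $\|\mathbf G\|$ is polynomial in $m$, which gives the bound on $\mathbb E|Y|^2$. $\square$

### B.3 Proof of Lemma 4.3

If $s\ge m$, take $J=[m]$ and $h(j)=\mathbf 1[j\ge1]$. Otherwise, include each alternative in $J$ independently with probability $\mu=s/(6m)$. Let $Z$ be Poisson with mean $2\Lambda$, and define
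$$
h(j)=1-(1-1/\mu)^j\Pr[Z\ge j].
$$
Then $h(0)=0$ and $|h|\le1+\mathbb E\mu^{-Z}\le2e^{12m\Lambda/s}=:W$. If $|M|=k\ge1$, then
$$
1-\mathbb E\,h(|J\cap M|)=(1-\mu)^k\,\mathbb E\sum_{j\le Z}(-1)^j\binom kj=(1-\mu)^k\,\mathbb E\left[(-1)^Z\binom{k-1}Z\right].
$$
The last expectation equals $e^{-2\Lambda}\mathcal L_{k-1}(2\Lambda)$, where $\mathcal L_d(y)=\sum_j\binom dj(-y)^j/j!$ is the Laguerre polynomial. Since $|\mathcal L_d(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, Section 7.21), the error is at most $e^{-\Lambda}=\delta/2$.

Finally, replace $J$ by the empty set whenever $|J|>s$. This happens with probability at most $\binom ms\mu^s\le(e/6)^s\le2^{-s}$. The expectation changes by at most $W2^{-s}$, which is at most $e^{-\Lambda}$ because
$$
\ln W+\Lambda\le14m\Lambda/s\le14s/25\le s\ln2 .\qquad\square
$$

**Tightness of Corollary 3.4.** Apply the lemma with $m=k$, a small constant error, and $M=\{j:a_j=b_j=1\}$. For each $J$, a protocol of $2s$ bits determines $h(|J\cap M|)$. Hence disjointness is approximated by a combination of $2s$-bit protocols with weight $\mathcal O(W)$. This gives weight $\exp(\mathcal O(k/t))$ for $C\sqrt k\le t\le k$. For $2\le t<C\sqrt k$, take $s=\Theta(\sqrt k)$ and write each protocol as a sum of at most $4^s$ rectangles.

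### B.4 Proof of Theorem 4.4

Let $\delta=\alpha^p2^{-p/2}/4$, so that $\Lambda=\ln(2/\delta)=\mathcal O(\ell)$. Take $J$ and $h$ from Lemma 4.3, with $s=t-2$ in case (a) and $s=\lceil5\sqrt{m\Lambda}\rceil$ in case (b). In case (a), a large $C$ ensures that $s\ge\max\{t/2,5\sqrt{m\Lambda}\}$. Let $W=2e^{12m\Lambda/s}$.

For an agent $w$, let $M(w)=\{j:w_j>0\}$ and $\omega(w)=\mathbb E\,h(|J\cap M(w)|)\in[1-\delta,1+\delta]$. The function
$$
F^\omega(\mathbf x)=\frac1n\sum_i\omega(w_i)\,v_{w_i}(\mathbf x)^p
$$
is convex and within $\alpha^p/4$ of $F$. It suffices to minimize $F^\omega$ up to error $\alpha^p/2$, since the loss is then at most $\alpha^p$ in $F$, and hence at most $\alpha$ in $V_p$.

Fix $j\in[m]$, $\eta\in(0,1/2]$, and a lottery $\mathbf x$ with $D\mathbf x\in\mathbb Z^m$. In each case, we first construct a single-agent estimator of $\omega(w)g_j(w,\mathbf x)$ with bias at most $\eta$.

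**The estimator in case (a).** Query $\mathbf x$, and return zero if it is accepted. Otherwise, draw $J$ and query $(1-\frac\varepsilon2)\mathbf e_b+\frac\varepsilon2\mathbf x$ for each $b\in J$. Since $-L\le\langle w,\mathbf x\rangle<0$ and $w_b$ is an integer, this lottery is accepted exactly when $w_b>0$. We thus learn $I=J\cap M(w)$.

If $I$ is empty, return zero. Otherwise, run Lemma 4.2 with $a=\min I$, $\xi=0$, and accuracy $\eta/W$, and return $h(|I|)Y$. This uses at most $t$ queries and has bias at most $\eta$. Its second moment is at most
$$
S=\operatorname{poly}(m,L,D,1/\eta)\cdot\exp(\mathcal O(m\ell/t)).
$$

**The estimator in case (b).** We represent the tests on $J$ by sampling from a Fourier transform, in the manner of Barron (1993). Fix a smooth nondecreasing function $\varphi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let
$$
\sigma(y)=\varphi(Ly)-\varphi(y/L-1).
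$$
Then $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1/L,L]$. Hence $\sigma(w_b/w_a)=\mathbf 1[w_b>0]$ whenever $w_a>0$.

Write $\sigma(y)=\int e^{\mathrm i\xi y}\hat\sigma(\xi)\,d\xi$. We have $\|\sigma\|_1\le2L$ and $\|\sigma^{(d)}\|_1=\mathcal O_d(L^{d-1})$ for $d\ge1$. Thus $|\hat\sigma(\xi)|\le L$ and $|\hat\sigma(\xi)|=\mathcal O_d(L^{d-1}|\xi|^{-d})$. Splitting the integrals at $|\xi|=1/L$ and $|\xi|=L$ gives
$$
\int|\hat\sigma|=\mathcal O(\ln(10L)),\qquad\int|\xi|^d|\hat\sigma(\xi)|\,d\xi=\mathcal O_d(L^d)\quad(d\ge1).\tag{6}
$$
The function $1-\sigma$ has a representing measure with the same bounds, obtained by subtracting $\hat\sigma\,d\xi$ from a unit mass at zero.

For nonempty $I\subseteq J$ and $a=\min I$, the indicator of $J\cap M(w)=I$ is zero if $w_a\le0$. Otherwise, it equals
$$
\prod_{b\in I}\sigma(w_b/w_a)\prod_{b\in J\setminus I}\big(1-\sigma(w_b/w_a)\big)=\int e^{\mathrm i\langle\xi,w\rangle/w_a}\,d\vartheta_I(\xi),
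$$
where $\vartheta_I$ is the product of the representing measures on the coordinates in $J$. By (6), its total variation satisfies $\|\vartheta_I\|\le(C'\ln(10L))^s$ for a constant $C'\ge1$. Each factor has total variation at least one, since $\sigma$ and $1-\sigma$ attain the value one. Hence every fixed moment of $\|\xi\|$ under $|\vartheta_I|/\|\vartheta_I\|$ is $\operatorname{poly}(m,L)$.

Let $\Xi=2^sW(C'\ln(10L))^s$. Draw $J$ and a uniformly random subset $I\subseteq J$, and return zero if $I$ is empty. Otherwise, draw $\xi$ from $|\vartheta_I|/\|\vartheta_I\|$, run Lemma 4.2 with $a=\min I$ and accuracy $\eta/\Xi$, and return
$$
2^{|J|}\,h(|I|)\,\|\vartheta_I\|\,\frac{d\vartheta_I}{d|\vartheta_I|}(\xi)\;Y .
$$
The factor multiplying $Y$ has absolute value at most $\Xi$. The expectation is therefore within $\eta$ of
$$
\mathbb E_J\sum_{\varnothing\ne I\subseteq J}h(|I|)\,\mathbf 1[J\cap M(w)=I]\,g_j(w,\mathbf x)=\omega(w)g_j(w,\mathbf x).
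$$
The estimator uses one query. Since $W=e^{\mathcal O(s)}$, its second moment is at most
$$
S=\operatorname{poly}(m,L,D,1/\eta,\Xi)=\operatorname{poly}(m,L,D,1/\eta)\cdot\exp\big(\mathcal O(\sqrt{m\ell}\,\ln\ln(10L))\big).
$$
In both cases, we take the real part of the output, which increases neither the bias nor the second moment.

**Optimization.** The vector $G(\mathbf x)=\frac1n\sum_i\omega(w_i)g(w_i,\mathbf x)$ is a subgradient of $F^\omega$, with entries bounded by $b_0=2p2^{p/2}$. We run $T$ steps of projected subgradient descent on $\Delta$, with step size $\sqrt{2/(mT)}/(b_0+1)$.

At step $r$, round the iterate $\mathbf x_r$ to a lottery $\mathbf x'_r$ with $D\mathbf x'_r\in\mathbb Z^m$ and $\|\mathbf x_r-\mathbf x'_r\|_1\le2m/D$. Estimate each coordinate of $G(\mathbf x'_r)$ by averaging $R=\lceil10mTS/\eta^2\rceil$ runs of the estimator on independent, uniformly random agents. Use the resulting vector $\hat G_r$ for the update.

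By Chebyshev's inequality and a union bound, $\|\hat G_r-G(\mathbf x'_r)\|_\infty\le2\eta$ for all $r$ with probability at least $9/10$. On this event, $\|\hat G_r\|\le(b_0+1)\sqrt m$. Since $\Delta$ has diameter $\sqrt2$, the regret bound for projected gradient descent (Zinkevich, 2003) gives
$$
\frac1T\sum_r\langle\hat G_r,\mathbf x_r-\mathbf x^*\rangle\le(b_0+1)\sqrt{2m/T}\qquad\text{for every }\mathbf x^*\in\Delta .
$$
By convexity, the output $\hat{\mathbf x}=\frac1T\sum_r\mathbf x'_r$ satisfies
$$
F^\omega(\hat{\mathbf x})-F^\omega(\mathbf x^*)\le\frac1T\sum_r\langle G(\mathbf x'_r),\mathbf x'_r-\mathbf x^*\rangle\le(b_0+1)\sqrt{\frac{2m}T}+4\eta+\frac{2b_0m}D .
$$
This is at most $\alpha^p/2$ for suitable $T,D,1/\eta\le\operatorname{poly}(m,1/\alpha)$.

**Depth and breadth.** The algorithm samples $K_0=mTR$ agents. We draw them all in advance, and stop with an arbitrary output if some agent is drawn twice. Thus no agent receives more than $t$ queries. If $n\ge10K_0^2$, a repetition has probability at most $1/20$, so the algorithm succeeds with probability at least $17/20$. By the bounds on $S$, we have $10K_0^2\le K$ for a large enough constant $C$. $\square$

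### B.5 Proof of Corollary 4.5

Let $m^C\le n\le e^{c\sqrt m}$. Since the breadth is at most $n$, Theorem 3.5 shows that any sufficient depth $t\le m$ satisfies $\min\{m/t,\sqrt m\}=\mathcal O(\log n)$. For small $c$, this forces $t=\Omega(m/\log n)$.

Conversely, let $t=\lceil C'm/\ln n\rceil$ for a large constant $C'$. Then Theorem 4.4(a) applies with $K\le m^{\mathcal O(1)}\sqrt n$, which is at most $n$ when $C$ is large. The claim about depth one follows directly from Theorem 4.4(b). $\square$

### B.6 Proof of Proposition 4.6

Apply Lemma 4.2 with $\xi=0$ and with the alternative $a$ named by the agent. This estimates $g_j(w,\mathbf x)$ with one query, bias at most $\eta$, and second moment $\operatorname{poly}(m,L,D,1/\eta)$, whichever strictly accepted alternative she names. The last two steps of Appendix B.4, with $\omega\equiv1$, complete the proof. $\square$
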